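# Lower Bounds for the Exact Verification of FISTA in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranjan, Park, Gualandi, Lodi and Stellato verify $K$ iterations of a first-order method with a mixed-integer linear program whose number of binary variables grows linearly in $K$. We show that this growth is unavoidable for cold-started FISTA on the Lasso, even in a fixed (large) dimension and with one scalar parameter. For every rational $\kappa>1$ we construct a Lasso family with condition number $\kappa$ on which it is NP-hard to approximate the worst-case residual over a given parameter interval within a factor $2^K$. On the same family, the linear convergence rate at a given parameter is uncomputable. On a similar family, every mixed-integer convex formulation of the trajectories needs $\Omega(K)$ integer variables. If the condition number may grow like $K^2$, hardness persists at polynomial tolerance: it is NP-hard to distinguish a worst-case residual of at least $K^{-5}$ from one of at most $2^{-\sqrt K}$. Without momentum, a grid solves this last problem in polynomial time. All results concern exact arithmetic, and the instances violate strict complementarity.

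## 1 Introduction

Real-time applications solve a parametric quadratic program (QP) many times under a fixed iteration budget. To certify such a budget, Ranjan et al. [1] maximize the final residual over all parameters by mixed-integer linear programming (MILP). With convex hull cuts and bound tightening, they verify tens of iterations on small problems. They also report that the accelerated method FISTA [3] takes longer to verify than its unaccelerated version, ISTA.

When the problem is small, the main question is how the cost depends on the number of iterations. One might expect this dependence to be mild, since every iteration uses the same symmetric matrix and the iterates converge to the minimizer of a convex function.

This paper shows that, with momentum, this structure does not help in the worst case.

### 1.1 The problem

We consider the Lasso problem
$$
\text{minimize}\quad (1/2)\|Dz-x(\xi)\|^2+\lambda\|z\|_1
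$$
with variable $z\in\mathbf R^n$ and parameter $\xi\in[0,1]$. A *family* consists of a rational matrix $D$, a rational $\lambda>0$ and a rational affine map $x(\cdot)$. In all our families, $D^TD$ is positive definite with largest eigenvalue $L=1$. The *condition number* is that of $D^TD$. Unmarked norms are Euclidean, and $t_+=\max\{t,0\}$.

For any sequence, write $\hat z^k=z^k+\mu_k(z^k-z^{k-1})$, with $z^{-1}=z^0$. The cold-started accelerated method with step size $1/L$ is
$$
z^{k+1}=\mathcal T_\lambda\big((I-D^TD)\hat z^k+D^Tx(\xi)\big),\qquad z^0=0, \tag{1}
$$
where $\mathcal T_\lambda$ is soft-thresholding. We call the momentum *admissible* if $\mu_1\in[0,1]$ is rational and $\mu_k\in[\nu,1]$ for all $k\ge2$, for some rational $\nu>0$. Every constant rational momentum in $(0,1]$ is admissible.

FISTA uses $\mu_k=(\beta_{k-1}-1)/\beta_k$, with $\beta_0=1$ and $\beta_{k+1}=(1+\sqrt{1+4\beta_k^2})/2$. Since $1/2\le\beta_k-\beta_{k-1}\le1$, it is admissible, with
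$$
\mu_1=0,\qquad \mu_k\ge\max\{1/5,\ (k-2)/(k+2)\}\quad(k\ge2). \tag{2}
$$

The scaled residual of [1, Section 4.1] is $r^K(\xi)=(I-D^TD)(\hat z^{K-1}-z^K)$, a subgradient of the objective at $z^K$. The verification problem is
$$
\delta_K(X)=\max_{\xi\in X}\|r^K(\xi)\|_\infty. \tag{VP}
$$
Here $X\subseteq[0,1]$ is a closed interval with rational endpoints, and $K$ is given in unary. The MILP of [1] describes the *trajectory set*
$$
Z_K=\{(\xi,z^1,\dots,z^K)\mid \xi\in[0,1]\}
$$
with $2nK$ binary variables. For a fixed family, (VP) therefore reduces to $2^{O(K)}$ linear programs.

### 1.2 Related works

**Complexity of verification.** Ranjan and Stellato [2, Theorem 4.1] prove that verifying first-order methods is NP-hard when the dimensions are unrestricted. Verification of ReLU networks is NP-hard as well [4], but there the weights can be chosen freely in each layer. Li, Liu and You [5] show that computing the Lipschitz constant of the solution map of a parametric QP is hard with one parameter. Their problem becomes polynomial when the number of variables is fixed.

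**Computation by recurrent networks.** Siegelmann and Sontag [6] simulate Turing machines with recurrent networks, and Section 3.1 adapts their encoding of stacks. Blondel et al. [7] deduce that stability of such systems is undecidable. These networks have nonsymmetric weights. Šíma, Orponen and Antti-Poika [8] obtain universality with symmetric weights by adding an external oscillator. Iteration (1) has a positive semidefinite matrix and a constant input, so our construction must generate its own clock.

**Dynamics of accelerated methods.** Under strict complementarity, FISTA eventually follows an affine recursion [9, 10]. Attia and Koren [11] show that Nesterov's method can amplify a perturbation exponentially, using convex functions with a growing number of quadratic pieces. Section 5 obtains such amplification on a QP of fixed dimension. It uses the oscillator interpretation of momentum [12] and Meissner's example of parametric resonance [13].

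### 1.3 Our contributions

- **A fixed hard problem (Theorem 4.1).** For every admissible momentum and rational condition number $\kappa>1$, there is one family on which approximating (VP) within $2^K$ is NP-hard. The input is only $X$ and $K$. Under the exponential time hypothesis (ETH), time $2^{K^{1-\epsilon}}$ does not suffice. The linear convergence rate on this family is uncomputable.
- **Unconditional bounds on formulations (Theorem 4.2).** For suitable families, describing the trajectories requires $\Omega(nK)$ integer variables, which matches [1] up to a constant. For one fixed family and infinitely many $K$, every extended formulation of $\operatorname{conv}Z_K$ has size at least $2^{K/\operatorname{polylog}K}$.
- **Hardness at polynomial tolerance (Theorem 5.2).** For FISTA in fixed dimension, with normalized data and condition number $O(K^2)$, it is NP-hard to distinguish $\delta_K\ge K^{-5}$ from $\delta_K\le2^{-\sqrt K}$. For ISTA the same task takes polynomial time.

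To our knowledge, these are the first hardness results for (VP) in fixed dimension. We do not optimize the dimension or the exponents.

## 2 Cone formulation

It is convenient to replace soft-thresholding by a projection. A *cone iteration* is
$$
u^{k+1}=\Pi_{\mathcal C}\big(W\hat u^k-b(\xi)\big),
$$
where $\mathcal C$ is a product of lines (*free* coordinates) and half-lines $\mathbf R_+$ (*constrained* coordinates). We require the following.

- All data are rational, and $W$ is symmetric with $0\preceq W\preceq(1-m)I$ for some $m>0$.
- The affine map $b$ is nonnegative on $[0,1]$ and vanishes on the free coordinates.
- The point $u^0\neq0$ is independent of $\xi$ and supported on the free coordinates.

This is the accelerated method for $F(u)=(1/2)u^T(I-W)u+b^Tu$ on $\mathcal C$, whose minimizer is $0$. Its residual $r^k=W(\hat u^{k-1}-u^k)$ is a subgradient at $u^k$ of $F$ restricted to $\mathcal C$. Hence $\|r^k\|\ge m\|u^k\|$.

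Linear convergence under strong convexity is known [14]. The following crude version is enough for us.

**Lemma 2.1.** *If all $\mu_k\in[0,1]$, then $\|u^k\|^2\le m^{-1}(1+m^2/3)^{-\lfloor k/2\rfloor}\|u^0\|^2$.*

*Proof.* Let $\Delta_k=\|u^k-u^{k-1}\|$ and $E_k=F(u^k)+\Delta_k^2/2$. The point $u^{k+1}$ minimizes the $1$-strongly convex function $F(u)+(u-\hat u^k)^TW(u-\hat u^k)/2$ over $\mathcal C$. Comparing with $u^k$ gives $E_{k+1}\le E_k-m\Delta_k^2/2$.

Put $\Sigma=\Delta_k^2+\Delta_{k+1}^2$. Then $F(u^{k+1})\le\|r^{k+1}\|^2/(2m)\le\Sigma/m$, so $E_{k+2}\le E_{k+1}\le3\Sigma/(2m)$. Therefore $E_k-E_{k+2}\ge m\Sigma/2\ge m^2E_{k+2}/3$. Finally, $E_0\le\|u^0\|^2/2$ and $m\|u^k\|^2/2\le E_k$. ∎

**Lemma 2.2.** *For every cone iteration there is a family with $D\in\mathbf Q^{4n\times n}$ such that:*

1. *for $k\ge1$, the iterate $z^k$ is the image of $u^k$ under a fixed affine isometry, and the two residuals have the same Euclidean norm;*
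2. *$n$ is at most twice the dimension of $u$, and the condition number is $1/(1-\|W\|)$;*
3. *$\lambda$, $\|D^Tx(\xi)\|$ and the norm of the solution are $O(\sqrt n\,R)$, where $R$ is any prescribed rational number exceeding $3\|u^0\|/\sqrt m+\max_\xi\|b(\xi)\|$.*

*Proof.* For each free coordinate $f$, add a coordinate $f'$. Let $Q$ be the orthogonal matrix that fixes the constrained coordinates and maps each pair $(f,f')$ to $f(3,-4)/5+f'(4,3)/5$. Set
$$
W'=Q(W\oplus0)Q^T,\qquad z^\star=Q(-u^0,R\mathbf 1),\qquad\lambda=R.
$$
Take an $LDL^T$ factorization of $I-W'$ and write each pivot as a sum of four rational squares. This gives $D$ with $D^TD=I-W'$. Choose a rational affine $x(\xi)$ with
$$
D^Tx(\xi)=\lambda\mathbf 1+(I-W')z^\star-Q(b(\xi),0).
$$

We have $z^0=0=z^\star+Q(u^0,-R\mathbf 1)$, and we claim that $z^k=z^\star+Q(u^k,0)$ for $k\ge1$. By induction, the argument of $\mathcal T_\lambda$ in (1) is
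$$
\lambda\mathbf 1+z^\star+Q(W\hat u^k-b,0).
$$
On a constrained coordinate this is $\lambda+t$ with $|t|\le R$, by Lemma 2.1, and $\mathcal T_\lambda(\lambda+t)=t_+$. On a pair it is $\lambda\mathbf 1$ plus the positive vector $(f^{k+1}-f^0)(3,-4)/5+R(4,3)/5$, so $\mathcal T_\lambda$ subtracts $\lambda\mathbf 1$. This proves the claim.

The same computation shows that $z^\star$ is a fixed point, and hence the solution. Statements 1–3 follow. ∎

## 3 Simulating a machine with momentum

### 3.1 A stack machine as a ReLU recursion

We use a machine with finitely many states and finitely many stacks over $\{0,1,\#\}$. In one step it reads all top symbols, changes state, and pushes, pops or leaves each stack. One stack holds an infinite input string and is never pushed. The others start as $\#\#\cdots$. Two stacks simulate a Turing machine tape with constant overhead.

We fix a machine that works in three phases.

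1. It pops one input symbol per step until it has read $\mathsf v\#\mathsf a\#$, for binary words $\mathsf v$ and $\mathsf a$.
2. It tests $(\mathsf v,\mathsf a)$, ignoring the remaining input. If $\mathsf v$ is $0$ followed by a CNF formula with at most three literals per clause, the pair *passes* when $\mathsf a$ is a satisfying assignment, with one bit per variable. This takes quasilinear time by sorting [15]. If $\mathsf v$ is $1$ followed by a Turing machine, the pair passes when that machine halts. No other pair passes.
3. If the pair passes, it pops one symbol per step until it has popped another $\#$. It then spends one step in the accepting state and never returns to it.

Replace the symbols $0,1,\#$ by the decimal digits $1,5,8$. An infinite string then has a *code* in $[1/9,8/9]$. A word $\mathsf w$ with digits $i_1,\dots,i_j$ has the interval $X_{\mathsf w}=0.i_1\cdots i_j+[0,10^{-j}]$. Two such intervals meet only if one word is a prefix of the other.

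**Lemma 3.1.** *There are an integer $\ell$, rational matrices $A,B$ and a rational affine map $y^0(\xi)$ such that*
$$
y^{t+1}=B(Ay^t)_+ \tag{3}
$$
*has coordinates $\mathrm{acc}^t,\mathrm{ok}^t\in[0,1]$ and $\mathrm{sym}^t\in[0,1]^3$ with the following properties, for all $\xi\in[0,1]$.*

*(a) At most one $t$ has $\mathrm{acc}^t>0$. If there is one, then $\xi\in X_{\mathsf v\#\mathsf a\#}$ for a passing pair $(\mathsf v,\mathsf a)$.*

*(b) If moreover $\mathrm{acc}^t=1$, then $\mathrm{sym}^{\ell i}$ is the indicator vector of the $i$th symbol of $\mathsf v\#\mathsf a\#$, for each position $i$ of this word.*

*(c) If $\xi$ is the code of a string accepted at step $j$, then $\mathrm{acc}^{\ell j}=1$.*

*(d) For distinct binary words $\mathsf w,\mathsf w'$ of length $j$, $\mathrm{ok}^{\ell j}$ equals $1$ at the codes of $\mathsf w\#\#\cdots$ and $\mathsf w'\#\#\cdots$, and $0$ at their midpoint.*

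*Proof.* Represent a configuration by an integer state $q$ and the codes $\sigma_0,\sigma_1,\dots$ of the stacks. The input register $\sigma_0$ starts at $\xi$. Pushing digit $i$ is $\sigma\mapsto(\sigma+i)/10$, and popping it is $\sigma\mapsto10\sigma-i$. Thus one step is a rational affine map $\Phi_S$ on each box $S=\{q\}\times X_{\mathsf s_0}\times X_{\mathsf s_1}\times\cdots$, where the $\mathsf s_i$ are the top symbols.

These boxes are compact and disjoint. For a large integer $M$, let $M_S=M(1-M\operatorname{dist}_\infty(\cdot,S))_+$. The map $\sum_S\max\{-M_S,\min\{\Phi_S,M_S\}\}$, taken componentwise, agrees with $\Phi_S$ on every $S$. We use it to update the configuration.

Let $\Lambda_{\mathsf s}(\sigma)=\min\{1,100\operatorname{dist}(\sigma,\mathbf R\setminus X_{\mathsf s})\}$. It equals $1$ at every code that starts with $\mathsf s$. Starting from $\mathrm{ok}=1$, $\mathrm{acc}=0$ and $\mathrm{sym}=0$, also update
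$$
\mathrm{sym}_{\mathsf s}^+=\Lambda_{\mathsf s}(\sigma_0),\qquad
\mathrm{ok}^+=\min\Big\{\mathrm{ok},\sum_{\mathsf s}\Lambda_{\mathsf s}(\sigma_0)\Big\},\qquad
\mathrm{acc}^+=\min\{\mathrm{ok}^+,(1-|q^+-q_{\rm acc}|)_+\}.
$$
If $\mathrm{ok}>0$ after $j$ steps, then each of these steps started in a box. They form a correct run on a word $\mathsf w$ with $\xi\in X_{\mathsf w}$. If $\xi$ is a code, then $\mathrm{ok}=1$ forever. This gives (a)–(c). In (d), popping the common prefix of the midpoint leaves $\sigma_0\in[0.3,0.4]$, where every $\Lambda_{\mathsf s}$ vanishes.

The full update is built from rational affine maps, minima and maxima. After appending a coordinate equal to $1$, it is a composition of $\ell$ maps $y\mapsto B_i(A_iy)_+$. Place these maps in a cycle of $\ell$ blocks, with only block $0$ nonzero initially, and read the named coordinates in block $0$. This gives (3), with one machine step every $\ell$ iterations. ∎

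### 3.2 A travelling pulse

A symmetric matrix sends every signal backward as well as forward. Momentum lets us block the backward signal: a coordinate that was positive at time $k-1$ and is zero at time $k$ has a negative extrapolated value. We use this to move a pulse in one direction around a ring, carrying the state of (3).

**Proposition 3.2.** *Let the momentum be admissible and let $s\in(0,\nu/20]$ be rational. There is a cone iteration with matrix $W_0$ and iterates $v^k$ such that $(s/2)I\preceq W_0\preceq2sI$ and*
$$
Yv^k=\begin{cases}d_ky^t& k=8t+4,\\ 0&\text{otherwise.}\end{cases}
$$
*Here $Y$ is a rational matrix with rows of norm at most $1$. The numbers $d_k$ do not depend on $\xi$ and satisfy $\gamma^k\le d_k\le(2\gamma)^{k-1}$ for a constant $\gamma\in(0,1/4)$.*

*Proof.* **The ring.** Let $y^t\in\mathbf R^{n_0}$. The ring has eight *layers* in $\mathbf R^{2n_0}$, indexed modulo $8$, and a *gate* $G$ with one coordinate per row of $A$. All these coordinates are constrained and have $b=0$. Put
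$$
J=\frac{\mathbf 1\mathbf 1^T}{2n_0},\quad E=\begin{bmatrix}I\\-I\end{bmatrix},\quad w=\frac s8,\quad w_0=s,\quad w_1=w_7=w,\quad w_2=\dots=w_6=w^3,
$$
with the indices of $w_i$ taken modulo $8$. Note that $JE=0$, $E^T\mathbf 1=0$ and $E^TE=2I$. The symmetric matrix $W_{\rm ring}$ has the following blocks.

- All diagonal blocks are $sI$.
- Distinct layers $i,j$ are joined by $w_{i-j}J$.
- For $j=2,\dots,7$, we add $(\gamma/2)EE^T$ between layers $j$ and $j+1$.
- Block $(G,0)$ is $(\gamma/2)AE^T$ and block $(2,G)$ is $\gamma EB$. The gate is joined to no other layer.

The rational number $\gamma$ is chosen small after $s$. The off-diagonal part has norm at most $2w+5w^3+O(\gamma)<s/2$.

Let $h^k$ be the ring part of $W_0v^k$, so that the ring part of $v^{k+1}$ is $((1+\mu_k)h^k-\mu_kh^{k-1})_+$. Let $\bar v(\xi)$ equal $\mathbf 1+\gamma Ey^0(\xi)$ on layer $2$ and zero elsewhere. At the end of the proof we add four coordinates that produce
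$$
h^0=0,\qquad h^1=\begin{cases}\mathbf 1&\text{on the layers other than }3,\\0&\text{on layer $3$ and on }G,\end{cases}\qquad h^2=W_{\rm ring}\bar v(\xi), \tag{4}
$$
and contribute nothing to $h^k$ for $k\ge3$. From time $3$ onward, the ring thus evolves as if its state at time $2$ had been $\bar v(\xi)$.

**The invariant.** Set $a_1=0$, $a_2=1$, $d_2=\gamma$ and
$$
a_{k+1}=(1+\mu_k)wa_k-\mu_kw^3a_{k-1},\qquad d_{k+1}=(1+\mu_k)\gamma d_k.
$$
By induction, $w/2\le a_{k+1}/a_k\le2w$ for $k\ge2$. We claim that the following holds at each time $k=8t+j\ge3$, where $2\le j\le9$.

(i) Only layer $k$ is nonzero among the layers. It equals $a_k\mathbf 1+d_kEy^t$ if $j\le8$, and $a_k\mathbf 1$ if $j=9$.

(ii) The gate is zero if $j\in\{6,7,8\}$, and equals $d_k(Ay^t)_+$ if $j=9$.

For $k=3$ this follows from (4), since $2s+O(\gamma)<\nu$. Suppose that it holds up to time $k$. The sequence $\|y^t\|$ grows at most exponentially, whereas $d_k/a_k\le\gamma(4\gamma/w)^{k-2}$. So $d_k\|y^t\|=O(\gamma)a_k$, uniformly in $k$ and $\xi$. The gate is also $O(\gamma)a_k$, because it is reset in every round and its couplings are $O(\gamma)$.

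The argument of the positive part in layer $k+i$ is therefore
$$
\big((1+\mu_k)a_kw_i-\mu_ka_{k-1}w_{i+1}\big)\mathbf 1+O(\gamma)a_k.
$$
For $i\ne1$ we have $4ww_i\le\nu w_{i+1}/2$. Indeed, for $i=0$ this says $s\le\nu/8$, and for $2\le i\le7$ it follows from $w_i\le w_{i+1}$. The argument is then at most $-\nu w^3a_{k-1}/2+O(\gamma)a_k<0$, so these layers are zero at time $k+1$.

For $i=1$ the argument is $a_{k+1}\mathbf 1+O(\gamma)a_k>0$, and we compute the remainder exactly.

- If $2\le j\le7$, it is $(1+\mu_k)\gamma d_kEy^t$. For $j=7$ the gate contributes nothing, by (ii).
- If $j=8$, it is zero.
- If $j=9$, it comes from the gate and equals $(1+\mu_k)\gamma d_kEB(Ay^t)_+=d_{k+1}Ey^{t+1}$.

This proves (i).

For $4\le j\le7$, the gate receives no input from the layers, so $v_G^{k+1}=s(\hat v_G^k)_+$. Thus $v_G^{8t+5}\le2sv_G^{8t+4}$. Since $4s\le\nu$, the gate is zero at time $8t+6$, and then also at the next two times. For $j=8$ its only input is $(1+\mu_k)\gamma d_kAy^t$. This proves (ii). We let $Y$ act as $E^T/2$ on layer $4$. It also annihilates $v^0,v^1,v^2$, whose layers are multiples of $\mathbf 1$.

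**The start.** Add a free coordinate $p_0$ and constrained coordinates $p_1,p_2,p_3$, all with diagonal entry $s$. Join $p_1$ to the other three with weight $w$. For a large rational $\Gamma$, put $\Gamma'=w^2\Gamma/8$. Start from $p_0^0=\Gamma$, with all other coordinates zero, and set
$$
b_{p_1}=w\Gamma/2,\qquad b_{p_2}=(3+4\mu_1)\Gamma',\qquad b_{p_3}=(4+4\mu_1-\xi)\Gamma'.
$$
Join $p_1,p_2,p_3$ to the ring by the respective columns
$$
\frac{2h^1}{w\Gamma},\qquad \frac{W_{\rm ring}(\bar v(0)-(1+\mu_1)h^1)}{\Gamma'},\qquad\frac{W_{\rm ring}(\bar v(1)-\bar v(0))}{\Gamma'},
$$
with $h^1$ as in (4). Direct substitution gives $p_1^1=w\Gamma/2$, $p_2^2=\Gamma'$ and $p_3^2=\xi\Gamma'$. Then (4) follows, provided that $p_1,p_2,p_3$ vanish at all other times.

We check this by induction. The ring iterates are bounded independently of $\Gamma$, so they contribute $O(1/\Gamma)$ to these coordinates. From $|\hat p_0^k|\le\Gamma$ and $|\hat p_1^k|\le w\Gamma$ we get $|p_0^{k+1}|\le2s\Gamma$. Hence $-\Gamma\le\hat p_0^k\le6s\Gamma$ for $k\ge1$.

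For $k\ge1$, the argument that defines $p_1^{k+1}$ is at most $(7s+w^2/2-1/2)w\Gamma+O(1/\Gamma)<0$. For $k\ne1$ we have $\hat p_1^k\le0$, so the arguments that define $p_2^{k+1}$ and $p_3^{k+1}$ are at most $(2s-3)\Gamma'+O(1/\Gamma)<0$. Finally, the off-diagonal part of $W_0$ still has norm below $s/2$ when $\Gamma$ is large. ∎

### 3.3 Reading the output

Let $\pi^T$ be the row of $Y$ that gives $\mathrm{acc}$. We call $\xi$ *silent* if $\pi^Tv^k=0$ for all $k$. We say that $\xi$ *fires at* $\tau$ if $\pi^Tv^\tau=d_\tau$ and $\pi^Tv^k=0$ for $k\ne\tau$.

For a 3-CNF formula $\varphi$ with word $\mathsf v$, put $X_\varphi=X_{\mathsf v\#}$. Lemma 3.1, with the inputs $\mathsf v\#\mathsf a\#0^j\#\cdots$, gives two facts.

**(U)** If $\varphi$ is unsatisfiable, every $\xi\in X_\varphi$ is silent.

**(S)** If $\varphi$ is satisfiable, there is $\tau_0\le|\mathsf v|\operatorname{polylog}|\mathsf v|$ such that, for every $j\ge0$, some $\xi\in X_\varphi$ fires at $\tau_0+8\ell j$.

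We will join a free coordinate $f$ to this construction by a column $\chi\pi$, with $\chi>0$. This changes the iterates $v^k$ to $v^k+e^k$, and adds $\chi\pi^T(\hat v^k+\hat e^k)$ to the update of $f$. Since projections are nonexpansive, $e^0=0$ and
$$
\|e^{k+1}\|\le6s\max\{\|e^k\|,\|e^{k-1}\|\}+\chi|\hat f^k|. \tag{5}
$$

## 4 Lower bounds for a fixed problem

### 4.1 Computational hardness

**Theorem 4.1.** *For every admissible momentum and rational $\kappa>1$, there are a family with condition number $\kappa$ and a rational $\rho\in(0,1)$ with the following properties.*

1. *Given $K$ and $X$, it is NP-hard to approximate $\delta_K(X)$ within a factor $2^K$. The reduction makes two queries.*
2. *Under ETH, for every $\epsilon>0$, no algorithm does so in time $2^{O(K^{1-\epsilon})}$ times a polynomial in the input size.*
3. *Given a rational $\xi$, it is undecidable whether $\limsup_k\|r^k(\xi)\|^{1/k}$ is at least $\rho$ or at most $\rho^3$, even when one of the two is known to hold.*

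*Proof.* Set
$$
\omega=\min\{1/4,(1-1/\kappa)/2\},\qquad\rho=\omega\nu/4,\qquad s=\rho^6/6,\qquad\chi=s/4.
$$
Join $f$ as in Section 3.3, with diagonal entry $\omega$ and $f^0=0$. Add an isolated coordinate with diagonal entry $1-1/\kappa$, which stays at zero. The resulting matrix satisfies $W\succeq(s/4)I$ and $\|W\|=1-1/\kappa$. Lemma 2.2 gives the family. Below, $C$ denotes constants that depend only on this family.

Suppose that $\xi$ is silent. Then $f$ and $e$ vanish identically, and $\|v^{k+1}\|\le6s\max\{\|v^k\|,\|v^{k-1}\|\}$. Hence
$$
\|r^K\|\le C\rho^{3K}. \tag{6}
$$

Suppose that $\xi$ fires at $\tau$. Then $f^k=0$ for $k\le\tau$ and $f^{\tau+1}\ge\chi d_\tau$. For $k\ge\tau+2$,
$$
f^{k+1}=\omega\hat f^k+\chi\pi^T\hat e^k. \tag{7}
$$
Let $\phi_k=\max\{|f^k|,|f^{k-1}|\}$. We claim that $\|e^k\|\le\rho\phi_k$ and $\|e^{k-1}\|\le\phi_k$ for $k\ge\tau+2$. For $k=\tau+2$, this follows from (5) and $e^{\tau+1}=0$.

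If the claim holds at $k$, then (7) gives $\omega\nu\phi_k\le3\phi_{k+1}+3\chi\phi_k$, so $\phi_{k+1}\ge\rho\phi_k$. Also, (5) gives $\|e^{k+1}\|\le9s\phi_k\le\rho^2\phi_k$. This proves the claim at $k+1$.

By (7), $|\hat f^k-f^{k+1}|\ge|f^{k+1}|-3\chi\phi_k/\omega$. For $K\ge\tau+3$, the right-hand side is at least $\phi_{K+1}/2$ for one of $k=K-1$ and $k=K$. Since $W\succeq(s/4)I$,
$$
\max\{\|r^K\|,\|r^{K+1}\|\}\ge\gamma^\tau\rho^K/C. \tag{8}
$$

Given $\varphi$, use the bound on $\tau_0$ in (S) to choose $K=|\mathsf v|\operatorname{polylog}|\mathsf v|$ with $K\ge\tau_0+3$ and $\gamma^{\tau_0}\ge\rho^K$. Then $\max\{\delta_K(X_\varphi),\delta_{K+1}(X_\varphi)\}$ is at least $\rho^{2K}/C$ if $\varphi$ is satisfiable, and at most $C\rho^{3K}$ otherwise. As $\rho\le1/16$, this proves statement 1.

Under ETH, 3-SAT with $N$ variables and $O(N)$ clauses has no $2^{o(N)}$ algorithm [16]. For such formulas $K=N\operatorname{polylog}N$, which proves statement 2.

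For statement 3, let $\mathsf v$ encode a Turing machine, and let $\xi$ be the code of $\mathsf v\#\#\cdots$, which is rational. It fires if the machine halts and is silent otherwise. Now apply (6) and (8). ∎

### 4.2 Size of formulations

A *mixed-integer convex formulation* of a set describes it as a projection of the points of a convex set at which some prescribed coordinates are integers. The *extension complexity* of a polytope is the least number of inequalities defining a polyhedron that projects onto it.

**Theorem 4.2.** *For every admissible momentum and rational $\kappa>1$, there is a family with condition number $\kappa$ such that:*

1. *every mixed-integer convex formulation of $Z_K$ has $\Omega(K)$ integer variables, and $M$ independent copies, each with its own parameter, require $\Omega(MK)$;*
2. *for infinitely many $K$, the extension complexity of $\operatorname{conv}Z_K$ is at least $2^{K/\operatorname{polylog}K}$.*

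*Proof.* Use the construction of Theorem 4.1 without $f$. For $8t+4\le K$, the vector $y^t$ is an affine function on $Z_K$.

For statement 1, let $j=\lfloor(K-4)/(8\ell)\rfloor$. Lemma 3.1(d) gives $2^j$ points of $Z_K$ whose pairwise midpoints lie outside $Z_K$. Their products give $2^{Mj}$ such points for $M$ copies. We now use the midpoint argument of Lubin, Zadik and Vielma [17]. With fewer than $Mj$ integer variables, two of these points have lifts with the same parity vector. The midpoint of the lifts is feasible, a contradiction.

For statement 2, we use a theorem of Göös, Jain and Watson [18]: there are bounded-degree graphs on $N$ nodes, with $N$ arbitrarily large, whose independent set polytopes have extension complexity $2^{\Omega(N/\log N)}$. Let $\mathsf v$ encode the 2-CNF formula whose solutions are the independent sets. For some $K=N\operatorname{polylog}N$, the code of $\mathsf v\#\mathsf a\#\#\cdots$ fires by time $K$ for every independent set $\mathsf a$.

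The inequalities $\sum_{8t+4\le K}\mathrm{acc}^t\le1$ and $\mathrm{sym}^t\le\mathbf 1$ hold on $Z_K$. Consider the face of $\operatorname{conv}Z_K$ on which the first is tight and $\mathrm{sym}^{\ell},\mathrm{sym}^{2\ell},\dots$ begin by indicating $\mathsf v\#$. By Lemma 3.1(a)–(c), the next $N$ symbols project this face onto the independent set polytope. Taking faces and projections does not increase extension complexity. ∎

For this family, $Z_K$ is a polygonal curve with $2^{O(K)}$ pieces. The exponent in statement 2 is therefore optimal up to a polylogarithmic factor.

## 5 Lower bound at polynomial tolerance

The residuals in Theorem 4.1 are exponentially small in $K$. We now consider tolerances that are only polynomially small. Call a family *normalized* if $\lambda$, $\|D^Tx(\xi)\|$ and the norm of the solution are at most $1$ for all $\xi\in[0,1]$.

**Proposition 5.1.** *For ISTA ($\mu_k\equiv0$) on a normalized family, $\delta_K(X)$ can be computed within additive error $\epsilon$ in time polynomial in the input size, $K$ and $1/\epsilon$.*

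*Proof.* Each step is nonexpansive in $z$ and $2$-Lipschitz in $\xi$. Hence $r^K$ is $4K$-Lipschitz in $\xi$, and it suffices to evaluate it on a grid of mesh $\epsilon/(4K)$. ∎

**Theorem 5.2.** *There are absolute constants $n$ and $C$ such that the following promise problem is NP-hard for FISTA, under many-one reductions. Given $K$, an interval $X$, and a normalized family with $D\in\mathbf Q^{4n\times n}$ and condition number at most $CK^2$, distinguish*
$$
\delta_K(X)\ge K^{-5}\qquad\text{from}\qquad\delta_K(X)\le2^{-\sqrt K}.
$$

The output of the ring is either zero or exponentially small. We amplify it with a slow oscillator that periodically changes the stiffness of $f$, and store the result in a still slower coordinate.

### 5.1 Construction

Apply Proposition 3.2 with $\nu=1/5$ and $s=1/100$. Given $\varphi$, let $1/\theta$ be an integer of polynomial size that exceeds both a large absolute constant and the bound on $\tau_0$ in (S). Set $K=\theta^{-15}$ and $\psi=1/(4K)$.

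Add free coordinates $c,f,a$ and constrained coordinates $g_+,g_-,g$, all with $b=0$. They start at zero, except that $c^0=1$. We specify the symmetric matrix $W$ through the updates
$$
\begin{aligned}
c^{k+1}&=(1-9\theta^2)\hat c^k+2\theta(\hat g_+^k+\hat g_-^k),\\
g_\pm^{k+1}&=\big(9\theta^2\hat g_\pm^k+\theta(2\hat c^k\pm\hat f^k)\big)_+,\\
f^{k+1}&=(1-\tfrac94\theta^2)\hat f^k+\theta(\hat g_+^k-\hat g_-^k)+\theta^2\hat g^k+\theta^2\pi^T(\hat v^k+\hat e^k),\\
g^{k+1}&=\big(\theta^2\hat g^k+\theta^2\hat f^k+\psi\hat a^k\big)_+,\\
a^{k+1}&=(1-4\psi^2)\hat a^k+\psi\hat g^k.
\end{aligned} \tag{9}
$$

We first check that this is a cone iteration. In the quadratic form of $I-W$, replace $(c,f,a)$ by $(c/\theta,f/\theta,a/\psi)$. As $\theta\to0$, the form converges to
$$
c^2+\tfrac14f^2+3a^2+(g_+-2c-f)^2+(g_--2c+f)^2+(g-a)^2+v^T(I-W_0)v,
$$
which is positive definite. Thus $I-W\succeq\Omega(\psi^2)I$, and the bound improves to $\Omega(\theta^2)I$ after deleting $a$.

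In the form of $W$, divide $g_+,g_-,g$ by $\theta$. The limit is at least
$$
(c+2g_++2g_-)^2+(f+g_+-g_-)^2+g_+^2+g_-^2+g^2+a^2+v^TW_0v.
$$
Hence $W\succ0$ for small $\theta$.

### 5.2 Storing the signal

Write $\bar g_k=\max_{j\le k}g^j$ and $\bar f_k=\max_{j\le k}|f^j|$.

**Lemma 5.3.** *For $k<K$, we have $\bar g_{k+1}\le6\theta^2\bar f_k$ and $\|u^K\|\ge\psi\theta^2\hat f^k/2$.*

*Proof.* Let $\alpha=4\psi^2=1/(4K^2)$, and let $p^k=(1-\alpha)a^k+\psi g^k$, which is a coordinate of $Wu^k$. Then
$$
a^{k+1}=\hat p^k,\qquad p^{k+1}=(1-\alpha)\hat p^k+\psi g^{k+1}.
$$
We claim that $0\le p^{k-1}\le(1+2\alpha k)p^k$ for $k\le K$. This holds at $k=0$. If it holds at $k<K$, then $\hat p^k\ge(1-2\alpha k)p^k\ge0$ and
$$
p^{k+1}\ge(1-\alpha(2k+1))p^k+\psi g^{k+1}. \tag{10}
$$
The claim at $k+1$ follows because $\alpha(2k+1)(2k+2)\le1$. Iterating (10) gives
$$
\|u^K\|\ge p^K\ge(1-\alpha K^2)\psi\bar g_K=\tfrac34\psi\bar g_K.
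$$

Next, $p^{k+1}-p^k\le(p^k-p^{k-1})_++\psi g^{k+1}$, so $p^k\le k^2\psi\bar g_k$. Therefore $0\le a^k\le2K^2\psi\bar g_k$ and $\psi|\hat a^k|\le\bar g_k/4$. The update of $g$ now gives
$$
|g^{k+1}-\theta^2(\hat f^k)_+|\le\bar g_k/2.
$$
This yields $\bar g_{k+1}\le6\theta^2\bar f_k$ by induction, and also $\bar g_K\ge(2/3)\theta^2\hat f^k$. ∎

### 5.3 The slow oscillator

Define
$$
\dot c^k=(c^k-c^{k-1})/\theta,\qquad U^k=(c^k,\dot c^k),\qquad P(c)=(9c^2-8(c_+)^2)/2.
$$

**Lemma 5.4.** *Fix $C_1$ and let $\theta$ be small. Suppose that $2\le k\le C_1\theta^{-2}$ and that $|\hat f^j|\le\theta^{11}$ for $j\le k$. Then $\|U^k\|\ge\theta^9$, the two arguments that define $g_\pm^{k+1}$ equal $2\theta c^k+O(\theta^2)\|U^k\|$, and*
$$
\dot c^{k+1}=\mu_k\dot c^k-\theta P'(c^k)+O(\theta^2)\|U^k\|. \tag{11}
$$
*The implied constants are absolute.*

*Proof.* We include in the induction the bounds
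$$
|g_\pm^j-2\theta(c^j)_+|\le\theta^2\|U^j\|,\qquad\|U^{j-1}\|\le20\|U^j\|\qquad(1\le j\le k). \tag{12}
$$
They hold for $j=1,2$, where $c^j=1+O(\theta^2)$ and $g_\pm^j=2\theta+O(\theta^3)$. Given (12), we have $\hat g_\pm^k=2\theta(c^k)_++O(\theta^2)\|U^k\|$. Substituting into (9) gives (11).

The energy $\mathcal E_k=(\dot c^k)^2/2+P(c^k)$ lies between $\|U^k\|^2/2$ and $9\|U^k\|^2/2$. Since $P'$ is Lipschitz, (11) gives
$$
\mathcal E_{k+1}=\mu_k^2(\dot c^k)^2/2+P(c^k)+O(\theta^2)\mathcal E_k\ge(\mu_k^2-O(\theta^2))\mathcal E_k.
$$
As $\mu_k\ge1/5$, this proves the second bound in (12) at $k+1$. Multiplying these inequalities and using (2) gives $\|U^k\|\ge\Omega(k^{-4})e^{-O(\theta^2k)}\ge\theta^9$.

It follows that $|\hat f^k|\le\theta^2\|U^k\|$. Also, $\hat c^k-c^{k+1}=O(\theta^2)\|U^k\|$. The arguments that define $g_\pm^{k+1}$ are thus $2\theta c^{k+1}+O(\theta^3)\|U^k\|$. This proves the remaining assertion and the first bound in (12) at $k+1$. ∎

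### 5.4 Amplification

**Lemma 5.5.** *If $\varphi$ is satisfiable, there are $\xi\in X_\varphi$ and $k<K$ with $\hat f^k\ge\theta^{12}/16$.*

*Proof.* We choose a small absolute constant $\zeta$, then $C_1$, and then take $\theta$ small. By (2), $1-\mu_k\le4\zeta\theta$ for $k\ge1/(\zeta\theta)$. In this range, (11) is Euler's method with step $\theta$ for $c''=-P'(c)$, with an error of $O(\zeta\theta)\|U^k\|$ per step. By the discrete Gronwall inequality, it follows the differential equation over any $10/\theta$ steps with relative error $O(\zeta)$.

Every nonzero solution of this equation is a positive multiple of a time shift of the $(4\pi/3)$-periodic function
$$
c(t)=\begin{cases}\sin t&0\le t\le\pi,\\-\tfrac13\sin3(t-\pi)&\pi\le t\le4\pi/3.\end{cases} \tag{13}
$$
In statements about the time $t$, the symbol $\pi$ has its usual meaning.

**Choice of the parameter.** By (13), the trajectory with $f\equiv0$ has a time $k_*\in[1/(\zeta\theta),\,1/(\zeta\theta)+10/\theta]$ with $c^{k_*-1}<0\le c^{k_*}$. By (S), we can choose $\xi$ that fires at a time $\tau\in[k_*,k_*+8\ell)$. Then $f^k=0$ for $k\le\tau$, and (9) gives
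$$
f^{\tau+1}=(2+O(\theta))\theta^2d_\tau,\qquad f^{\tau+2}=(3+O(\theta))\theta^2d_\tau.
$$
Let $\dot f^k=(f^k-f^{k-1})/\theta$ and $V_k=\max_{j\le k}\max\{|f^j|,|\dot f^j|\}$. Call a time $k\ge\tau+2$ *good* if
$$
|c^k|\le\zeta\dot c^k,\qquad|f^k|\le|\dot f^k|,\qquad V_k\le3|\dot f^k|.
$$
The time $\tau+2$ is good, since it lies within $O(1)$ steps of $k_*$. Moreover, $\dot f^{\tau+2}=(1+O(\theta))\theta d_\tau$.

**The equation for $f$.** Let $q^k=g_+^k-g_-^k$. The positive part is nondecreasing and $1$-Lipschitz, so
$$
q^{k+1}=\sigma_k(2\theta\hat f^k+9\theta^2\hat q^k),\qquad\sigma_k\in[0,1].
$$
We may take $\sigma_k=1$ if both arguments are positive, and $\sigma_k=0$ if both are negative. Thus $\hat q^k=O(\theta)V_k$ at all times. If $\sigma_{k-1}=\sigma_{k-2}=\sigma$, then $\hat q^k=2\sigma\theta f^k+O(\theta^2)V_k$.

For $\tau+2\le k<K$, the last two terms in the update of $f$ are $O(\theta^4)V_k$, by (5) and Lemma 5.3. Hence $\dot f^{k+1}=\dot f^k+O(\theta)V_k$ at all these times. When $\sigma_{k-1}=\sigma_{k-2}=\sigma$, we have more precisely
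$$
\dot f^{k+1}=\dot f^k-\theta(9/4-2\sigma)f^k+O(\zeta\theta)V_k. \tag{14}
$$

**One period.** Let $k$ be good, with $|\dot f^k|\le\theta^{12}$ and $k+10/\theta\le C_1\theta^{-2}$. During the next $10/\theta$ steps we have $V_{j+1}\le(1+O(\theta))V_j$. So $V_j=O(|\dot f^k|)$, and Lemma 5.4 applies.

Consequently $c^j/\dot c^k=c(t)+O(\zeta)$, where $t=\theta(j-k)$. In particular, there is a time $k'$ with $\theta(k'-k)=4\pi/3+O(\zeta)$ and $c^{k'-1}<0\le c^{k'}$.

The zeros of (13) are simple. Hence, apart from $O(\zeta/\theta)$ steps, (14) holds with $\sigma=1$ for $t<\pi$ and with $\sigma=0$ for $\pi<t<4\pi/3$. By Gronwall's inequality, $(f^j,\dot f^j)$ stays within $O(\zeta)|\dot f^k|$ of the solution of
$$
f''=-f/4\quad\text{on }[0,\pi],\qquad f''=-9f/4\quad\text{on }[\pi,4\pi/3]
$$
with the same initial values. Each interval is a quarter period of its equation, so this solution moves as
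$$
(f,\dot f)\ \longmapsto\ (2\dot f,\,-f/2)\ \longmapsto\ (-f/3,\,-3\dot f).
$$
Both of its components stay below $3.1|\dot f^k|$ in absolute value. For small $\zeta$, we conclude that $V_{k'}\le4|\dot f^k|$, that $\dot f^{k'}/\dot f^k\in[-4,-2]$, and that $k'$ is good. At the step $j$ nearest to $t=\pi$, we also have $\hat f^j/\dot f^k\ge1$.

**Growth.** Starting from $k_0=\tau+2$, we obtain good times $k_0<k_1<\cdots$ at which $\dot f$ alternates in sign and grows by a factor between $2$ and $4$. Since $\tau=\Theta(1/\theta)$, the bounds on $d_\tau$ give
$$
2^{-O(1/\theta)}\le\dot f^{k_0}\le\theta^{12}/16.
$$
The first index $i$ with $|\dot f^{k_i}|>\theta^{12}$ therefore satisfies $2\le i=O(1/\theta)$. So $k_i=O(\theta^{-2})$, which fixes $C_1$. At one of $k_{i-2}$ and $k_{i-1}$, the value of $\dot f$ is positive and at least $\theta^{12}/16$. The period that starts there contains the required step. ∎

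### 5.5 Proof of Theorem 5.2

Suppose that $\varphi$ is unsatisfiable. By (U) and (9), for every $\xi\in X_\varphi$ we have $g_+\equiv g_-$ and $f\equiv g\equiv a\equiv0$. We may delete $a$ and apply Lemma 2.1 with $m=\Omega(\theta^2)$. For small $\theta$, this gives
$$
\|r^K\|\le O(\theta^{-1})\exp(-\Omega(\theta^4K))\le2^{-\sqrt K}.
$$

Suppose that $\varphi$ is satisfiable. By Lemmas 5.3 and 5.5, some $\xi\in X_\varphi$ has $\|u^K\|\ge\psi\theta^{14}/32$. Strong convexity gives
$$
\|r^K\|\ge\Omega(\psi^3\theta^{14})=\Omega(K^{-4+1/15}).
$$

Apply Lemma 2.2 with $m=\Omega(K^{-2})$ and $R=O(K)$. Divide $x$ and $\lambda$ by a sufficiently large constant multiple of $K$. This normalizes the family and divides all residuals by the same factor. For small $\theta$, we obtain $\delta_K(X_\varphi)\le2^{-\sqrt K}$ in the first case and $\delta_K(X_\varphi)\ge K^{-5}$ in the second.

The dimension is an absolute constant, and $K$ is polynomial in the size of $\varphi$. The pivots in Lemma 2.2 have numerators and denominators bounded by a polynomial in $K$. Their four-square representations can thus be found by exhaustive search, and the reduction takes polynomial time. ∎

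**Remark.** The construction also limits sampling, without any complexity assumption. Let $\varphi$ be satisfiable, with $N$ variables and polynomial size. By Lemma 3.1(a), the parameters that are not silent occupy at most a fraction $5^{-N}$ of $X_\varphi$. The maximum residual over polynomially many uniform samples is then at most $2^{-\sqrt K}$ with probability tending to one, although $\delta_K(X_\varphi)\ge K^{-5}$.

## 6 Conclusion

For accelerated proximal gradient methods, the trajectory formulation of [1] uses the optimal number of integer variables in the worst case, up to a constant factor. Under ETH, its exponential dependence on $K$ cannot be replaced by $2^{K^{1-\epsilon}}$, even on one well-conditioned Lasso family. At polynomial tolerance, with one parameter and condition number $O(K^2)$, ISTA is easy to verify and FISTA is NP-hard to verify.

Our instances have large dimension and depend on exact degeneracy. We leave open the smallest dimension in which hardness occurs, and whether it persists with restarts or with an inverse-polynomial margin of strict complementarity.
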